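# The Price of Efficient Robust Boosting: A Fifth-Root Law for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin boosting builds a robust ensemble from base classifiers that need not be robust, but each of its rounds contains an intractable attack problem. We determine how much robustness survives in polynomial time, for decision trees of fixed depth under $\ell_\infty$ attacks. Suppose some vote of trees has margin $\gamma$ against all perturbations of size $R$. We give a polynomial-time learner, using no oracle, that is robust at radius $\Omega(R\gamma^{1/5}/\log(2/\gamma))$ in every dimension. If noisy 3-XOR is pseudorandom, no polynomial-time learner exceeds $O(R\gamma^{1/5})$, whatever classifier it outputs. Under the same assumption, the threshold for learners that output a vote of the base trees is $\Theta(R\gamma^{1/3})$. Voting is therefore suboptimal among efficient methods. Our classifier replaces the vote by the value of a zero-sum game played around the test point.

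## 1. Introduction

Small perturbations of the input can change the predictions of neural networks and of boosted trees alike (Kantchelian et al., 2016). Ensembles offer a natural defense: every member may fail somewhere near an example, provided that the members fail in different places. Zhang et al. (2022) formalized this idea as a game whose solution is the vote with the largest robust margin. They also identified the weakest condition on the base classifiers under which a robust vote exists.

Finding that vote is a separate problem. Their algorithm, MRBoost, samples from a Gibbs distribution over all perturbations. Their practical variant replaces this step by heuristic attacks, and they leave better samplers as an open direction. For tree ensembles, even deciding whether an adversarial example exists is NP-complete. This suggests the following question:

> *If a robust large-margin ensemble exists, how much of its robustness can be learned in polynomial time?*

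We answer it for trees of fixed depth in the $\ell_\infty$ threat model. The fraction of the radius that can be kept does not depend on the dimension. Up to a logarithm, it is the fifth root of the margin.

**Contributions.**

- We give a polynomial-time learner that keeps a fraction $\tilde\Omega(\gamma^{1/5})$ of the radius. Its sample complexity is logarithmic in the dimension.
- We show that the exponent $1/5$ is optimal among all efficient learners, under a standard pseudorandomness assumption.
- We show that the optimal exponent for votes, and for the margin game itself, is $1/3$. Between the two thresholds, robust learning is tractable and robust voting is not.

## 2. Preliminaries

**Notation.** Examples $(x,y)$ are drawn from a distribution $P$ on $[0,1]^d\times\mathcal Y$, with $|\mathcal Y|=K\ge2$. We write $\|\cdot\|$ for the $\ell_\infty$ norm. Perturbed inputs may leave the cube. Throughout, $\gamma,R\in(0,1]$. The positive constants $c_k,C_k$ depend only on the depth $k$ and may change from line to line.

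**Adversarial Risk.** The risk of a classifier $h$ at radius $r$ is
$$\mathrm{err}_r(h)=P\big(\exists\,\|\delta\|\le r:\ h(x+\delta)\ne y\big).$$

**Ensembles.** A *vote* is a distribution $Q$ over decision trees of depth at most $k$ with splits $z_i\le\theta$. It predicts by plurality, and a tie counts as an error. Define
$$g_h^{y,y'}(z)=\mathbb I(h(z)=y)-\mathbb I(h(z)=y'),\qquad g_Q^{y,y'}=\mathbb E_{h\sim Q}\,g_h^{y,y'},$$
$$\mathrm{mg}_R(Q,x,y)=\inf_{\|\delta\|\le R}\ \min_{y'\ne y}\ g_Q^{y,y'}(x+\delta).$$

**Boosting.** For a sample $S$, let $\mathrm{mg}_R(Q,S)$ be the smallest of these margins over $S$. The *margin game* of Zhang et al. is $\max_Q\mathrm{mg}_R(Q,S)$. Their weak learning condition with edge $\gamma$ is the minimax dual of the statement that this game has value at least $\gamma$. Our benchmark is the population version,
$$\mathrm{opt}=\inf_Q P\big(\mathrm{mg}_R(Q,x,y)<\gamma\big).$$

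**Efficient Learners.** In our lower bounds, a learner is *efficient* if, for fixed $k,\gamma,R$, it uses $d^{O(1)}$ examples and time and outputs a circuit. The exponent may depend on $k,\gamma,R$. A *voting learner* outputs a list of trees of depth at most $k$ with rational weights.

Let $G$ be a list of triples of distinct elements of $[N]$. The *noisy XOR distribution* on $G$ draws $\sigma$ uniformly from $\{\pm1\}^N$. It then outputs conditionally independent signs $(b_e)_{e\in G}$ with $\mathbb E[b_e\mid\sigma]=\beta\prod_{i\in e}\sigma_i$.

**Assumption XOR.** *There is a constant $\beta\in(0,1)$ such that, for all constants $\Delta$ and $a$, the following holds with probability $1-o(1)$ over a list $G$ of $\Delta N$ independent uniform triples. No circuit of size $N^a$ distinguishes the noisy XOR distribution on $G$ from uniform signs with advantage $N^{-a}$.*

This is a form of the sparse parity-with-noise assumption (Alekhnovich, 2003; Applebaum et al., 2008), with only linearly many equations. We use it only for lower bounds.

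### 2.1 Related Work

**Adversarial Robustness.** Montasser (2026) and Hanneke and Shaeiri (2026) settled the sample complexity of robustly learning VC classes. Their learners call a robust empirical risk minimizer. Ashtiani et al. (2023) introduced learning with tolerance, in which the learner is tested at a radius $r$ smaller than the benchmark radius $R$. The bound for their perturb-and-smooth learner is polynomial only when $r/R=O(\log d/d)$. Smoothing noise that works for every base classifier must exceed the $\ell_\infty$ radius by a factor of order $\sqrt d$ (Blum et al., 2020).

The closest algorithmic work is that of Awasthi et al. (2019). They learn quadratic threshold functions with an $O(\sqrt{\log d})$ loss in radius, using a semidefinite relaxation with Gaussian rounding as an approximate attack. Our cube-root algorithm applies their idea to a Taylor polynomial. Our outer loop is the reduction from online learning with an attack oracle (Montasser et al., 2020).

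Bubeck et al. (2019) and Degwekar et al. (2019) constructed tasks that are easy to learn but hard to learn robustly. We borrow their use of indistinguishable distributions. We also use the idea of planting a solution without creating low-order correlations (see Feldman et al., 2018).

**Boosting.** The boosters of Abernethy et al. (2021) and Blum et al. (2022) require weak learners that already have some robustness. Andriushchenko and Hein (2019) optimize the exact robust loss for stumps and an upper bound on it for deeper trees. Horváth et al. (2022) smooth ensembles of stumps. Calzavara et al. (2023) restrict ensembles so that verification becomes tractable. These methods do not guarantee a radius relative to the best vote of deeper trees.

## 3. Margin-Boosting in Polynomial Time

### 3.1 The Fifth Root is Optimal

We study two questions.

1. What is the largest radius at which an efficient learner succeeds whenever $\mathrm{opt}=0$?
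2. Can a vote of the base trees attain this radius?

The next two theorems answer the first question.

**Theorem 1.** *Fix $k$ and let $r=c_kR\gamma^{1/5}/\log(2/\gamma)$. Given $n$ examples from any $P$, Algorithm 1 outputs a deterministic classifier $\hat h$ with*
$$\mathbb E\,\mathrm{err}_r(\hat h)\ \le\ \frac{16\,\mathrm{opt}}{\gamma}+\frac{2^{k+6}\log(7dK/R)}{\gamma^2n}.\tag{1}$$
*Training and prediction take time polynomial in $n,d,K,1/R$ and $1/\gamma$.*

**Theorem 2.** *Under Assumption XOR there are constants $C,\gamma_0>0$ with the following property. Let $k\ge6$, $K=2$, $R=1/1000$, $\gamma\le\gamma_0$ and $r=CR\gamma^{1/5}$. For every efficient learner and infinitely many $d$, there is a distribution with $\mathrm{opt}=0$ on which*
$$\mathbb E\,\mathrm{err}_r(\hat h)\ge\tfrac12-o(1).$$

The answer to the second question is negative.

**Theorem 3.** *(a) Fix $k$ and let $r=c_kR\gamma^{1/3}$. A polynomial-time voting learner outputs $Q$ for which $\mathbb E\,P(\mathrm{mg}_r(Q,x,y)<\gamma/2)$ is at most the right side of (1) plus $1/n$.*

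*(b) Under Assumption XOR there are constants $C,\gamma_0>0$ with the following property. Let $k\ge4$, $K=2$, $R=1/1000$, $\gamma\le\gamma_0$ and $r=CR\gamma^{1/3}$. There is $\epsilon_0(k,\gamma)>0$ such that every efficient voting learner has $\mathbb E\,\mathrm{err}_r\ge\epsilon_0$ on some distribution with $\mathrm{opt}=0$, for infinitely many $d$. Moreover, no polynomial-time algorithm finds, with probability $2/3$, a vote with $\mathrm{mg}_r(Q,S)>0$ for every $S$ that admits a vote with $\mathrm{mg}_R(Q,S)\ge\gamma$.*

**Discussion.** For each fixed $k\ge6$, the attainable radii are as follows. The last two rows rely on Assumption XOR for their optimality.

| Learner | Attainable $r/R$ |
|---|---|
| Unlimited time | $\Theta(1)$ |
| Polynomial time | $\tilde\Theta(\gamma^{1/5})$ |
| Polynomial time, voting | $\Theta(\gamma^{1/3})$ |

For the first row, run Algorithm 1 with an exhaustive attack and output the vote. This gives (1) at radius $R/2$, so the loss in Theorem 2 is purely computational.

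Theorem 3(a) also solves the margin game approximately. Take $P$ uniform on $S$, and take $n$ large enough that the bound is below $1/(3|S|)$. With probability $2/3$, the output has margin $\gamma/2$ at radius $c_kR\gamma^{1/3}$ on all of $S$. By part (b), no polynomial-time sampler for MRBoost can improve this radius by more than a constant factor.

**Comparison with Zhang et al. (2022).** Their optimality theorem compares methods that output votes and places no limit on running time. Under a polynomial time limit, a different way of combining the trees gains a factor $\tilde\Omega(\gamma^{-2/15})$ in radius.

### 3.2 Robust Boosting Algorithm

Let $\mathcal H$ be the set of complete trees of depth $k$ whose thresholds are multiples of $R/2$ in $[-1,2]$. Then $\log|\mathcal H|\le2^k\log(7dK/R)$.

Let $\zeta\in\mathbb R^d$ have independent coordinates, each a sum of six independent uniform variables on $[-R/24,R/24]$. Thus $\|\zeta\|\le R/4$. For a vote $Q$ on $\mathcal H$ and labels $y\ne y'$, the smoothed margin is
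$$f(z)=\mathbb E_\zeta\,g_Q^{y,y'}(z+\zeta).$$

At distance $r$, the quadratic Taylor polynomial of $f$ has error $O((r/R)^3)$, and semidefinite programming can attack it. This gives the cube root. The quartic Taylor polynomial has error $O((r/R)^5)$, but we cannot minimize it efficiently. We instead divide its four arguments between two players, so that each faces a quadratic problem.

Let $T_c$ be the Taylor polynomial of $f$ of degree four at $c$. Its *polar form*, or blossom (Ramshaw, 1989), is the unique symmetric function $B_c(x_1,\dots,x_4)$ that is affine in each argument and satisfies $B_c(u,u,u,u)=T_c(u)$. Explicitly,
$$B_c(x_1,\dots,x_4)=\sum_{A\subseteq[4]}\frac{(4-|A|)!}{24}\,D^{|A|}f(c)\big[(x_l-c)_{l\in A}\big].\tag{2}$$

A *strategy* is the pair $\mu=(\mathbb EX,\mathbb EXX^\top)$ of moments of a random vector $X$. Let $\mathcal K(x,\rho)$ be the set of strategies with $\mathbb E(X_i-x_i)^2\le\rho^2$ for all $i$. This set is compact and convex, and is described by linear and semidefinite constraints. For independent $X,Y$ with moments $\mu,\nu$, put
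$$F_c(\mu,\nu)=\mathbb E\,B_c(X,X,Y,Y).$$
The right side depends only on $\mu$ and $\nu$. It is symmetric and affine in each of them.

Let $L=\lceil\log_4(10/\gamma)\rceil$. The *game classifier* of $Q$ is
$$\hat h_Q(z)=\arg\max_y\min_{y'\ne y}V^{y,y'}(z),$$
where
$$V^{y,y'}(z)=\operatorname*{median}_{1\le j\le 2L-1}\ \ \max_{\mu\in\mathcal K(z,(5j+1)r)}\ \min_{\nu\in\mathcal K(z,(5j+1)r)}F_z(\mu,\nu).$$

Training exchanges the roles that the players have in MRBoost. Exponential weights run over the trees, and the adversary responds.

**Algorithm 1: PolarBoost**

1. Let $Q_1$ be uniform on $\mathcal H$.
2. For $t=1,\dots,n$, run Algorithm 2 on $(Q_t,x_t,y_t)$. If it certifies, set $Q_{t+1}=Q_t$. If it returns $(y',\delta)$, set
$$Q_{t+1}(h)\propto Q_t(h)\exp\big(\tfrac\gamma8\,g_h^{y_t,y'}(x_t+\delta)\big).$$
3. Output $\hat h_{Q_t}$ for a uniformly random $t\in[n]$.

**Algorithm 2: Sampler.Game** on input $(Q,x,y)$

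1. For each $y'\ne y$:
   - For each level $j=1,\dots,2L-1$, approximately solve the game $F_x$ in which the maximizer uses $\mathcal K(x,5jr)$ and the minimizer uses $\mathcal K(x,(5j+2)r)$. Either verify that its value is at least $\gamma/4$ (the level *passes*), or find a minimizer strategy $\nu_j$ with $F_x(\mu,\nu_j)\le\gamma/2$ for all $\mu\in\mathcal K(x,5jr)$ (the level *fails*).
   - If at least $L$ levels fail, start with the moments $\mu$ of the point mass at $x$. For each failing $j$ in increasing order, replace $\mu$ by $(\mu+\nu_j)/2$. Let $Z$ be the mean of $\mu$ with probability $2/3$, and a Gaussian vector with moments $\mu$ otherwise. Return $y'$ and $\delta=\mathrm{clip}(Z-x)+\zeta$, where each coordinate is clipped to $[-R/4,R/4]$.
2. If nothing was returned, certify.

**Proposition 4.** *Let $r$ be as in Theorem 1. If Algorithm 2 certifies, then $\hat h_Q(z)=y$ for all $\|z-x\|\le r$. Otherwise $\|\delta\|\le R/2$ and $\mathbb E_\delta\,g_Q^{y,y'}(x+\delta)\le3\gamma/4$.*

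The proof rests on three facts. Moving the center from $x$ to $z$ changes the payoff only at fifth order. The payoff of a strategy against itself is, to the same order, the expected margin under an attack that we can sample. Finally, each failing level divides the excess of this payoff over $\gamma/2$ by at least four. Appendix A gives the details.

### 3.3 Hard Distributions

Our hard inputs consist of two blocks. The *honest* block supports a robust vote. The *planted* block looks honest, but a small hidden perturbation makes it look honest with the opposite label. A learner that cannot tell the blocks apart cannot decide which to trust when they disagree.

The perturbation must be hidden from both of its endpoints. Each edge of the planted block involves five features. We expand its bias into products of five factors, each hidden from one endpoint. In every product, at least three factors are hidden from the same endpoint, and a noisy parity of three hidden signs is pseudorandom. For a perturbation of size $\alpha$, the expansion has coefficients of order $\alpha^{-5}$. It can therefore reverse a margin of order $\alpha^5$. Appendix B gives the construction.

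## 4. Conclusion and Future Work

We determined the radius at which large-margin tree ensembles can be robustly learned in polynomial time, and showed that votes of the base trees do not attain it.

**Future Work.** A logarithmic gap remains between Theorems 1 and 2. Algorithm 1 enumerates trees, so the degree of its running time grows with the depth. It would be useful to obtain the fifth root from a weak learning oracle alone. Proposition 4 uses trees only through the derivative bound (3) below. Other smooth ensembles may therefore obey the same law.

## References

- Abernethy, Awasthi, Kale (2021). A multiclass boosting framework for achieving fast and provable adversarial robustness. arXiv:2103.01276.
- Alekhnovich (2003). More on average case vs approximation complexity. FOCS.
- Andriushchenko, Hein (2019). Provably robust boosted decision stumps and trees against adversarial attacks. NeurIPS.
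- Applebaum, Ishai, Kushilevitz (2008). On pseudorandom generators with linear stretch in NC⁰. Computational Complexity.
- Ashtiani, Pathak, Urner (2023). Adversarially robust learning with tolerance. ALT.
- Awasthi, Dutta, Vijayaraghavan (2019). On robustness to adversarial examples and polynomial optimization. NeurIPS.
- Blum, Dick, Manoj, Zhang (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR.
- Blum, Montasser, Shakhnarovich, Zhang (2022). Boosting barely robust learners. NeurIPS.
- Bubeck, Lee, Price, Razenshteyn (2019). Adversarial examples from computational constraints. ICML.
- Calzavara, Cazzaro, Pibiri, Prezza (2023). Verifiable learning for robust tree ensembles. arXiv:2305.03626.
- Degwekar, Nakkiran, Vaikuntanathan (2019). Computational limitations in robust classification and win-win results. COLT.
- Feldman, Perkins, Vempala (2018). On the complexity of random satisfiability problems with planted solutions. SIAM J. Comput.
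- Hanneke, Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Horváth, Müller, Fischer, Vechev (2022). (De-)randomized smoothing for decision stump ensembles. NeurIPS.
- Kantchelian, Tygar, Joseph (2016). Evasion and hardening of tree ensemble classifiers. ICML.
- Montasser (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Montasser, Hanneke, Srebro (2020). Reducing adversarially robust learning to non-robust PAC learning. NeurIPS.
- O'Donnell (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Ramshaw (1989). Blossoms are polar forms. Computer Aided Geometric Design.
- Zhang, Zhang, Courville, Bengio, Ravikumar, Suggala (2022). Building robust ensembles via margin boosting. ICML.

## Appendix A. Proofs of the Upper Bounds

### A.1 Intermediate Results

**Lemma 5.** *The function $f$ is $C^5$. Let $1\le j\le5$, and let $z,w_1,\dots,w_j$ be random vectors with any joint law. If every coordinate of every $w_l$ has $L^5$ norm at most $\rho$, then*
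$$\mathbb E\,\big|D^jf(z)[w_1,\dots,w_j]\big|\le C_k(\rho/R)^j.$$

*Proof.* The smoothed margin of one tree is a signed sum, over at most $2^k$ leaves, of products of at most $k$ factors $\Pr(z_i+\zeta_i\in I)$, where $I$ is an interval. Each factor is a $C^5$ piecewise polynomial whose $j$-th derivative is $O(R^{-j})$. The tree involves fewer than $2^k$ features. Averaging over $Q$ gives
$$\sum_{i_1,\dots,i_j}\ \sup_z|\partial_{i_1}\cdots\partial_{i_j}f(z)|\le C_kR^{-j}.\tag{3}$$
Hölder's inequality gives $\mathbb E\prod_l|w_{l,i_l}|\le\rho^j$, which proves the claim. ∎

Every strategy in $\mathcal K(x,\rho)$ is realized by a possibly degenerate Gaussian vector $X$. For each fixed $p$, the coordinates of $X-x$ then have $L^p$ norm $O(\rho)$. We always use this realization.

**Lemma 6.** *If $\|z-x\|\le\rho$ and $\mu,\nu\in\mathcal K(x,\rho)$, then $|F_z(\mu,\nu)-F_x(\mu,\nu)|\le C_k(\rho/R)^5$.*

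*Proof.* Let $w=z-x$ and $c=x+tw$. The derivative of the Taylor polynomial with respect to its center telescopes:
$$\frac{d}{dt}T_c(u)=\frac1{24}D^5f(c)[w,u-c,u-c,u-c,u-c].$$
Polarization is linear, so
$$\frac d{dt}B_c(X,X,Y,Y)=\frac1{24}D^5f(c)[w,X-c,X-c,Y-c,Y-c].$$
Apply Lemma 5 and integrate over $t\in[0,1]$. ∎

**Lemma 7.** *Let $\mu\in\mathcal K(x,\rho)$, and draw $Z$ and $\delta$ from $\mu$ as in Algorithm 2. Then*
$$\big|\mathbb E\,g_Q^{y,y'}(x+\delta)-F_x(\mu,\mu)\big|\le C_k(\rho/R)^5.$$

*Proof.* Write $T=T_x$. Let $\bar\mu$ be the mean of $\mu$, and let $a,b$ be independent centered Gaussians with its covariance. Expand the polar form of $T$ around $\bar\mu$ as in (2). Terms that are linear in $a$ or in $b$ have mean zero, so
$$F_x(\mu,\mu)=T(\bar\mu)+\tfrac16\mathbb E\,D^2T(\bar\mu)[a,a]+\tfrac1{24}\mathbb E\,D^4T[a,a,b,b].$$
Wick's formula gives
$$\mathbb E\,T(\bar\mu+a)=T(\bar\mu)+\tfrac12\mathbb E\,D^2T(\bar\mu)[a,a]+\tfrac3{24}\mathbb E\,D^4T[a,a,b,b].$$
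Hence
$$F_x(\mu,\mu)=\tfrac23T(\bar\mu)+\tfrac13\mathbb E\,T(\bar\mu+a)=\mathbb E\,T(Z).$$

By Taylor's theorem and Lemma 5, $\mathbb E|T(Z)-f(Z)|\le C_k(\rho/R)^5$. Also $|t-\mathrm{clip}(t)|\le(4/R)^4|t|^5$, so clipping moves each coordinate by $O(\rho^5/R^4)$ in $L^5$. By Lemma 5 with $j=1$, it changes $\mathbb Ef$ by at most $C_k(\rho/R)^5$. Finally, $\mathbb Ef(x+\mathrm{clip}(Z-x))=\mathbb E\,g_Q^{y,y'}(x+\delta)$. ∎

### A.2 Proof of Proposition 4

All strategies below lie in $\mathcal K(x,\rho)$ for $\rho=10Lr$. Since $L=O(\log(2/\gamma))$, we can choose $c_k$ so that the errors in Lemmas 6 and 7 are at most $\gamma/100$.

**The algorithm certifies.** Let $\|z-x\|\le r$. The triangle inequality in $L^2$ gives
$$\mathcal K(x,5jr)\subseteq\mathcal K(z,(5j+1)r)\subseteq\mathcal K(x,(5j+2)r).$$
If level $j$ passes, these inclusions and Lemma 6 show that the $j$-th game at $z$ has value at least $\gamma/4-\gamma/100>\gamma/5$. At least $L$ of the $2L-1$ levels pass. Therefore $V^{y,y'}(z)\ge\gamma/5$ for every $y'\ne y$.

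Exchanging the labels negates $F_z$. In each game at $z$ the payoff is symmetric and the two strategy sets coincide, so the minimax theorem gives $V^{y',y}=-V^{y,y'}$. Thus $y$ has score at least $\gamma/5$, and every other label has score at most $-\gamma/5$. The prediction is $y$, even if the values are computed with error $\gamma/10$.

**The algorithm attacks.** Put $\Phi=F_x-\gamma/2$. Consider a failing level $j$, and suppose the current strategy $\mu$ lies in $\mathcal K(x,5(j-1)r)$. This holds at the first failing level. Let $\mu'=(\mu+\nu_j)/2$. For $j\ge1$,
$$\tfrac12\big(25(j-1)^2+(5j+2)^2\big)\le25j^2.$$
So $\mu'\in\mathcal K(x,5jr)$, and the supposition holds again at the next failing level.

Both $\mu$ and $\mu'$ are available to the maximizer at level $j$. Hence $\Phi(\mu,\nu_j)\le0$ and $\Phi(\mu',\nu_j)\le0$. Since $\Phi$ is symmetric and affine in each argument,
$$\Phi(\mu',\mu')=\tfrac12\Phi(\mu',\nu_j)+\tfrac14\Phi(\mu,\nu_j)+\tfrac14\Phi(\mu,\mu)\le\tfrac14\Phi(\mu,\mu).$$
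Initially $\Phi(\mu,\mu)=f(x)-\gamma/2\le1$. After at least $L$ steps, $F_x(\mu,\mu)\le\gamma/2+4^{-L}\le0.6\gamma$. By Lemma 7, the expected margin under the attack is at most $0.61\gamma$. Also $\|\delta\|\le R/4+R/4$. ∎

### A.3 Proof of Theorem 1

**Comparator.** Fix a vote $Q$, and let $\epsilon=P(\mathrm{mg}_R(Q,x,y)<\gamma)$. Compose each of its trees with the map that rounds every coordinate up to a multiple of $R/2$. On $[-1/2,3/2]^d$, the result agrees with a tree in $\mathcal H$. We obtain a vote $Q^*$ on $\mathcal H$ with $\mathrm{mg}_{R/2}(Q^*,x,y)\ge\mathrm{mg}_R(Q,x,y)$.

**Number of updates.** Let $U$ be the number of updates. In an update round, write $p_t(Q')=g_{Q'}^{y_t,y'}(x_t+\delta)\in[-1,1]$. The regret bound for exponential weights gives, with sums over update rounds,
$$\sum_tp_t(Q^*)\le\sum_tp_t(Q_t)+\frac\gamma8U+\frac8\gamma\log|\mathcal H|.$$
Each term on the left is at least $\gamma$ if $\mathrm{mg}_R(Q,x_t,y_t)\ge\gamma$, and at least $\gamma-2$ otherwise. By Proposition 4, each $p_t(Q_t)$ has conditional mean at most $3\gamma/4$. Therefore
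$$\gamma\,\mathbb EU-2n\epsilon\le\frac{7\gamma}8\mathbb EU+\frac8\gamma\log|\mathcal H|,$$
which rearranges to $\mathbb EU\le16n\epsilon/\gamma+64\log|\mathcal H|/\gamma^2$.

**Risk.** The vote $Q_t$ is independent of $(x_t,y_t)$, and every certified example is classified robustly. Hence $\mathbb E\,\mathrm{err}_r(\hat h_{Q_t})$ is at most the probability of an update in round $t$. Averaging over $t$ and taking the infimum over $Q$ proves (1).

**Running time.** For fixed $k$, the class $\mathcal H$ has polynomial size, and the derivatives of $f$ are explicit piecewise polynomials. After centering and scaling, every strategy set is
$$\{M\in\mathbb R^{(d+1)\times(d+1)}:\ M\succeq0,\ M_{00}=1,\ M_{ii}\le1\}.$$
Each game is thus a bilinear saddle-point problem with bounded coefficients over a well-bounded convex set. The ellipsoid method solves it to accuracy $\gamma/100$ in polynomial time. This accuracy suffices to pass or fail a level, and to predict. The slack between $0.61\gamma$ and $3\gamma/4$ absorbs the error of sampling with polynomially many bits. ∎

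### A.4 Proof of Theorem 3(a)

Let $T$ now be the quadratic Taylor polynomial of $f$ at $x$. Replace Algorithm 2 by the following test. For each $y'$, approximately minimize the affine function $\nu\mapsto\mathbb E_\nu T$ over $\mathcal K(x,r)$. Either verify that all the minima are at least $0.6\gamma$ and certify, or find $y'$ and $\nu$ with $\mathbb E_\nu T\le0.7\gamma$.

Choose $c_k$ so that the errors $C_k(r/R)^3$ below are at most $\gamma/100$. In the first case, Lemma 5 gives $f\ge0.59\gamma$ on the $r$-ball around $x$. In the second, let $Z$ be Gaussian with moments $\nu$, and return $\delta=\mathrm{clip}(Z-x)+\zeta$. The last paragraph of the proof of Lemma 7, with third powers in place of fifth powers, bounds the expected margin by $0.71\gamma$. By Appendix A.3, the probability that a fresh example is not certified obeys (1).

It remains to make the vote finite. Draw $M$ independent pairs $(h,\zeta)$ with $h\sim Q_t$, and output the uniform vote of the trees $z\mapsto h(z+\zeta)$. Any $M$ trees divide $\mathbb R^d$ into at most $(2^kM+1)^d$ cells. By the Vapnik–Chervonenkis inequality, a polynomial $M$ makes all margins of this vote uniformly $0.09\gamma$-close to the smoothed margins, with probability at least $1-1/n$. Every certified example then has robust margin at least $\gamma/2$. ∎

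## Appendix B. Proofs of the Lower Bounds

### B.1 Intermediate Results

Labels are $\pm1$, and we write $g_Q=g_Q^{+1,-1}$. The margin $\gamma$ is fixed, $N\to\infty$, and $d=\Theta(N)$. We use arity $\ell=5$ for Theorem 2 and $\ell=3$ for Theorem 3(b).

**Parameters.** Choose a rational $\kappa\in[100\gamma,200\gamma]$, and put $\Delta=\lceil10^5/\kappa^2\rceil$. Let $q$ be the largest multiple of four such that $\alpha=2\pi/q$ satisfies
$$\kappa\le\beta^3\sin^\ell(\alpha)/513.\tag{4}$$
Such a $q\ge4$ exists when $\gamma_0$ is small. Since $\sin(2\pi/(q+4))\ge2/q$, maximality gives
$$2/q\le(513\kappa/\beta^3)^{1/\ell}\le CR\gamma^{1/\ell},$$
where $C$ depends only on $\beta$.

**Angles.** Let $\phi$ be uniform on the odd multiples of $\alpha/2$ modulo $2\pi$, represented in $(-\pi,\pi)$. Its *feature* is $x=|\phi|/\pi$. Then
$$\cos\phi=\cos\pi x,\qquad\sin\phi=\sigma\sin\pi x,$$
where the sign $\sigma$ is uniform and independent of $x$. The rotated angle $\phi+\alpha$ has the same law as $\phi$, and its feature differs from $x$ by at most $2/q$.

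**Blocks.** Let $\Gamma$ be a list of $\Delta N$ edges. Each edge has one vertex in each of $\ell$ disjoint sets $V_1,\dots,V_\ell$ of size $N$. Give the vertices independent angles. A block consists of their features and one sign $s_e$ per edge, stored as $(1+s_e)/2$. The signs are independent given the angles. For a function $\Psi$ chosen later, we define three laws.

- *Honest*, $\mathsf H_y$: $\ \mathbb E[s_e\mid\phi]=y\kappa\prod_{i\in e}\cos\phi_i$.
- *Planted*, $\mathsf D_y$: $\ \mathbb E[s_e\mid\phi]=y\kappa\Psi((\phi_i)_{i\in e})$.
- *Attacked*, $\mathsf A_y$: draw from $\mathsf D_y$, then rotate every angle by $\alpha$ and keep the signs $s_e$.

The attack has size at most $2/q\le r$. Negating all the signs $s_e$ reverses $y$ in each law.

**Lemma 8.** *Suppose $\Gamma$ has maximum degree at most $\log N$. One fixed vote of trees of depth $\ell+1$ has margin at least $\gamma$ at radius $R$ on a draw from $\mathsf H_y$, except with probability $e^{-\Omega(N/\log N)}$.*

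*Proof.* Let $\tau_i=1$ if feature $i$ is at most $1/2$, and $\tau_i=-1$ otherwise. Take the uniform vote of the trees $s_e\prod_{i\in e}\tau_i$, reading each $s_e$ with threshold $1/2$.

A perturbation of size $R$ cannot change the reading of $s_e$. It can make $\tau_i$ differ from $\operatorname{sign}\cos\phi_i$ only if $|\cos\phi_i|\le\pi R$. Every attainable pattern $\tau$ therefore satisfies
$$\prod_{i\in e}\tau_i\cos\phi_i\ge\prod_{i\in e}|\cos\phi_i|-2\pi R.$$
Since $\mathbb E|\cos\phi|\ge\mathbb E\cos^2\phi=1/2$, the product on the right has mean at least $1/32$. By McDiarmid's inequality, its average over the edges is at least $0.03$, except with probability $e^{-\Omega(N/\log N)}$.

Now condition on the angles. For a fixed $\tau$, Hoeffding's inequality shows that the margin falls $\kappa/100$ below its mean with probability at most $e^{-5N}$. There are at most $2^{5N}$ patterns. Outside an event of probability $e^{-N}$, every attainable margin is at least $\kappa(0.03-2\pi R-0.01)\ge\gamma$. ∎

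Let $\mathsf H_y^\circ$ denote $\mathsf H_y$ conditioned on this margin guarantee.

**Indistinguishability.** Given an efficient learner, fix a constant $a$ such that its sample size, and the cost of each test built from it below, are at most $N^{a-1}$. Call two laws *close* if no circuit of size $N^a$ distinguishes them with advantage $N^{-a}$. Call a string *pseudorandom* if it satisfies the conclusion of Assumption XOR with a sufficiently large exponent. We choose that exponent so that the simulations below, with probabilities rounded to $N$ bits, produce close laws.

**Lemma 9.** *Let $\ell=5$, and let the edges of $\Gamma$ be independent and uniform. For each edge $e$, choose $A_e$ independently and uniformly among its $16$ subsets of size at least three. Draw uniform signs $\sigma_i$, and conditionally independent signs $b_e$ with $\mathbb E[b_e\mid\sigma]=\beta^3\prod_{i\in A_e}\sigma_i$. Under Assumption XOR, $b$ is pseudorandom with probability $1-o(1)$ over $\Gamma$ and $(A_e)$.*

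*Proof.* Take a random 3-XOR instance on seven sets $V_1,\dots,V_5,U,U'$ of size $N$. The *type* of a triple records which sets contain its entries. For each $A\subseteq[5]$ with $|A|\ge3$, define a *chain* as follows.

- For $A=\{i,j,l\}$, it is one triple of type $(V_i,V_j,V_l)$.
- For $A=\{i,j,l,m\}$, it is two triples of types $(V_i,V_j,U)$ and $(V_l,V_m,U)$ with the same entry in $U$.
- For $A=[5]$, it is three triples of types $(V_1,V_2,U)$, $(V_3,U,U')$ and $(V_4,V_5,U')$ with matching entries in $U$ and $U'$.

The product of the bits of a chain is a noisy parity of its entries in the sets $V_i$, with bias $\beta^{|A|-2}$.

For a large absolute constant $C'$, a batch of $C'N$ triples contains $N/10$ chains of any prescribed kind, sharing no triple, with probability $1-o(1)$. This is clear for the first kind. For the others, each required type with a single auxiliary entry covers at least $0.9N$ elements of $U$ or $U'$. This settles the second kind. For the third, greedy selection among the middle triples gives a matching of size $0.3N$ between $U$ and $U'$. At least $0.1N$ of its pairs have both ends covered.

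Using $10\Delta$ batches per kind gives $\Delta N$ chains of every kind. They are selected using only the types and the auxiliary entries. Their entries in the sets $V_i$ thus remain independent and uniform.

For each edge, draw the kind of $A_e$, use a fresh chain of that kind, and choose the remaining vertices uniformly. This produces the required law of $\Gamma$ and $(A_e)$. Multiply the bits of each chain, and add independent noise to reduce the bias to $\beta^3$. Noisy XOR bits are mapped to $b$, and uniform bits are mapped to uniform bits. The instance has $O(N)$ triples, so the assumption applies. ∎

For angles $\phi_1,\dots,\phi_\ell$, write
$$u_i=\cos\phi_i,\quad v_i=\sin\phi_i,\quad u_i'=\cos(\phi_i+\alpha),\quad v_i'=\sin(\phi_i+\alpha).$$
A set in a subscript denotes the product over that set.

**Lemma 10.** *There is a function $\Psi$ of five angles with the two expansions*
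$$\Psi\ =\ u_{[5]}+\sum_{|A|\ge3}c_A\,v_Au_{A^c}\ =\ -u'_{[5]}+\sum_{|A|\ge3}c'_A\,v'_Au'_{A^c},$$
*where $|c_A|,|c_A'|\le32/\sin^5\alpha$.*

*Proof.* The addition formulas give
$$u_i=\frac{v_i'-v_i\cos\alpha}{\sin\alpha},\qquad u_i'=\frac{v_i'\cos\alpha-v_i}{\sin\alpha}.$$
Hence $u_{[5]}+u'_{[5]}=\sum_{A\subseteq[5]}a_Av_Av'_{A^c}$ with $|a_A|\le2/\sin^5\alpha$. Let $E$ be the sum of the $16$ terms with $|A|\ge3$. Let $E'$ be the sum of the other $16$ terms, in which $|A^c|\ge3$. Set
$$\Psi=u_{[5]}-E=-u'_{[5]}+E'.$$
Substitute $v_i'=v_i\cos\alpha+u_i\sin\alpha$ into $E$. Every resulting monomial keeps at least three factors $v_i$. Its coefficient is a sum of at most $16$ numbers, each of size at most $2/\sin^5\alpha$. Substituting $v_i=v_i'\cos\alpha-u_i'\sin\alpha$ into $E'$ gives the second expansion in the same way. ∎

### B.2 Proof of Theorem 2

Use the function $\Psi$ of Lemma 10.

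**Simulation.** Given a selection $(A_e)$ and signs $(b_e)$, draw independent vertex features $x_i$. Then draw independent signs $s_e$ with means
$$\kappa\Big(\prod_{i\in e}\cos\pi x_i+\frac{16\,c_{A_e}b_e}{\beta^3}\prod_{i\in A_e}\sin\pi x_i\prod_{i\in e\setminus A_e}\cos\pi x_i\Big).$$
These means lie in $[-1,1]$ by (4).

If $b$ is uniform, the output has law $\mathsf H_+$ for every selection. Suppose instead that the selection is random and $b$ is as in Lemma 9. Put $\phi_i=\sigma_i\pi x_i$. Given the angles, the signs $s_e$ are independent with means $\kappa\Psi$. The output therefore has law $\mathsf D_+$.

The rotated angles are also independent and uniform. So the second expansion of Lemma 10 gives a second simulator, whose outputs in the same two cases are $\mathsf H_-$ and $\mathsf A_+$.

A random $\Gamma$ has maximum degree at most $\log N$ with probability $1-o(1)$. By Lemma 9, we can fix such a $\Gamma$ for which a $1-o(1)$ fraction of the selections make $b$ pseudorandom. Let $\mathsf D_y^\circ$ be the planted law with the selection conditioned on this event. Then:

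1. $\mathsf D_y^\circ$ and $\mathsf H_y$ are close.
2. $\mathsf D_y^\circ$ and $\mathsf D_y$ have total variation distance $o(1)$.
3. Circuits of size $N^a$ distinguish $\mathsf A_y$ from $\mathsf H_{-y}$ with advantage only $o(1)$.

**The distributions.** Draw $y$ uniformly, and then draw two independent blocks:
$$P_1:(\mathsf H_y^\circ,\mathsf D_y^\circ),\qquad P_2:(\mathsf D_y^\circ,\mathsf H_y^\circ),\qquad P_0:(\mathsf H_y,\mathsf H_y).$$
By Lemma 8, $\mathrm{opt}=0$ for $P_1$ and $P_2$. By property 1 and a hybrid argument over the examples, our tests distinguish training samples from these three laws with advantage only $o(1)$.

Train the learner on $P_0$. Let $p$ be the probability that its classifier outputs $+1$ on $(\mathsf H_+,\mathsf H_-)$. Let $p'$ be the corresponding probability on $(\mathsf H_-,\mathsf H_+)$.

Under $P_1$, attack the second block. By Lemma 8 and property 2, the risk is at least the error on $(\mathsf H_y,\mathsf A_y)$ minus $o(1)$. By property 3 and the hybrid argument, the expected risk is at least
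$$\tfrac12(1-p)+\tfrac12p'-o(1).$$
Under $P_2$, attack the first block. The expected risk is at least
$$\tfrac12(1-p')+\tfrac12p-o(1).$$
The two bounds sum to $1-o(1)$, so one of them is at least $1/2-o(1)$. ∎

### B.3 Proof of Theorem 3(b)

**Construction.** From a random 3-XOR instance on $3N$ variables with sufficiently large constant density, keep the triples of type $(V_1,V_2,V_3)$. The expected number of pairs of edges sharing two vertices is $O(1)$. The expected number of sets of four edges spanning at most six vertices is $o(1)$. After deleting edges, we can therefore fix $\Gamma$ with $\Delta N$ edges and the following properties:

- it contains neither of these configurations;
- its maximum degree is at most $\log N$;
- its noisy XOR distribution is pseudorandom.

Set
$$\Psi=u_{[3]}+c\,v_{[3]},\qquad c=\frac{1+\cos^3\alpha}{\sin^3\alpha}.$$
Store each $s_e$ as $k-3$ signs, called shares, that are uniform subject to having product $s_e$. The vote of Lemma 8 now has depth $k$.

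Run the first simulator of Appendix B.2 with $A_e=e$ and with $c/\beta$ in place of $16c_{A_e}/\beta^3$. It shows that $\mathsf D_y$ and $\mathsf H_y$ are close. Define $P_0,P_1,P_2$ as before, with $\mathsf D_y^\circ=\mathsf D_y$.

**Matching marginals.** We claim that $\mathsf A_y$ and $\mathsf H_{-y}$ have the same marginal on every set of $k$ features. It suffices to compare the means of a product of shares times a function of vertex features. Both means vanish if some edge contributes a nonempty proper subset of its shares. Otherwise, suppose that $t$ edges contribute all their shares.

If $t=0$, the means agree because the vertex features have the same law.

If $t=1$, expand $\Psi$ in the variables $u_i',v_i'$. The coefficient of $u'_{[3]}$ is $\cos^3\alpha-c\sin^3\alpha=-1$. Every other monomial contains some $v_i'$, and has conditional mean zero given the rotated features. So the means agree.

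If $t\ge2$, at most $k-(k-3)t\le4-t$ vertex features are read. In particular $t\le4$. Call a vertex *private* if it lies in exactly one of the $t$ edges. By the choice of $\Gamma$, there are at least $4$, $3$ and $1$ private vertices for $t=2,3,4$ respectively. Some private vertex $i$ is therefore unread. The bias of its edge is a linear combination of $\cos\phi_i$ and $\sin\phi_i$, so averaging over $\phi_i$ makes both means zero. This proves the claim.

A tree is a sum over its leaves of functions of at most $k$ features. Hence, for every vote $Q$, the function $g_Q$ has a common mean $\Lambda(Q)$ under the three laws
$$(\mathsf H_+,\mathsf A_+),\qquad(\mathsf H_+,\mathsf H_-),\qquad(\mathsf A_-,\mathsf H_-).$$
Computed under the middle law, $\Lambda(Q)$ is an explicit element of the fixed number field $\mathbb Q(\cos(\pi/q))$. Its sign can therefore be found in polynomial time.

**From means to errors.** We use the hypercontractive inequality for finite product spaces (O'Donnell, 2014, Chapter 10). Consider independent finitely valued variables whose atoms all have probability at least $\lambda$. If $W$ is a sum of functions that each depend on at most $D$ of them, then $\mathbb EW^4\le B(\mathbb EW^2)^2$ for a constant $B=B(\lambda,D)\ge1$.

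If $W$ is also centered and nonzero, Hölder's inequality gives
$$\|W\|_2/\sqrt B\ \le\ \mathbb E|W|\ =\ 2\,\mathbb EW_-\ \le\ 2\|W\|_2\Pr(W\le0)^{1/2}.$$
Thus $\Pr(W\le0)\ge\epsilon_1:=1/(4B)$. This also holds when $W=0$.

Our blocks are functions of independent angles, fair signs for the shares, and one uniform variable per edge that decides $s_e$. Only a bounded number of biases occur, so the last variables can be taken finitely valued. Each feature depends on a bounded number of these variables. The inequality therefore applies to $\pm(g_Q-\Lambda(Q))$, with $\epsilon_1$ independent of $N$ and $Q$. We obtain
$$\begin{aligned}\Lambda(Q)\le0&\ \Longrightarrow\ \Pr\nolimits_{(\mathsf H_+,\mathsf A_+)}(g_Q\le0)\ge\epsilon_1,\\ \Lambda(Q)\ge0&\ \Longrightarrow\ \Pr\nolimits_{(\mathsf A_-,\mathsf H_-)}(g_Q\ge0)\ge\epsilon_1.\end{aligned}\tag{5}$$
Up to negligible total variation distance, these are the laws of attacked positive examples of $P_1$ and attacked negative examples of $P_2$.

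**Voting learners.** Let $p$ be the probability that the learner, trained on $P_0$, outputs $Q$ with $\Lambda(Q)\le0$. This probability changes by $o(1)$ when it is trained on $P_1$ or $P_2$. By (5), its expected risks on $P_1$ and $P_2$ are at least $\epsilon_1p/2-o(1)$ and $\epsilon_1(1-p)/2-o(1)$. For large $N$, one of these exceeds $\epsilon_0=\epsilon_1/5$.

**The margin game.** Suppose a polynomial-time algorithm finds a vote with $\mathrm{mg}_r(Q,S)>0$ with probability $2/3$ whenever the promise holds. Samples from $P_1$ and $P_2$ always satisfy the promise.

A successful vote classifies the attacked copies of the sample correctly, and these copies are i.i.d. On our finite feature alphabet, the functions $g_Q$ lie in a linear space of dimension $d^{O(k)}$. Take a sufficiently large polynomial sample. By the Vapnik–Chervonenkis theorem, with probability $1-o(1)$ every successful vote has error below $\epsilon_1/4$ on attacked examples.

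By (5), the output then has $\Lambda(Q)>0$ with probability at least $2/3-o(1)$ under $P_1$. Under $P_2$, it has $\Lambda(Q)<0$ with probability at least $2/3-o(1)$. The sign of $\Lambda(Q)$ thus distinguishes the two sample laws with constant advantage, contradicting the hybrid argument. ∎
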